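# SHARP ORACLE UNCERTAINTY QUANTIFICATION FOR REGRESSION WITH ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

We study confidence balls for the mean vector in sparse Gaussian linear regression with an arbitrary design. Belitser and Ghosal obtained balls of oracle size that cover under an excessive bias restriction with parameters $(t,\tau)$, for $\tau$ above a constant larger than 130. We show that such balls exist for all designs if and only if $\tau>2$. We also find their best possible size. Over sparse parameters and in the worst case over designs, the smallest asymptotic ratio of the squared radius to the squared oracle rate is
$$\frac{t+2}{\tau-2}\cdot\frac{\tau+3+\sqrt{(\tau+1)^2+8}}{2}.$$
The upper bound is nonasymptotic and comes from an empirical Bayes mixture corrected by a calibration step.

*MSC2020 subject classifications.* Primary 62G15; secondary 62C20, 62J05.

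*Key words and phrases.* Confidence ball, defensive forecasting, exact constant, excessive bias restriction, oracle rate.

## 1. Introduction

In a linear model with many predictors, the mean vector can be estimated at a rate that adapts to unknown sparsity, whatever the design. Reporting the accuracy of such an estimate is harder. A confidence ball that covers at every parameter cannot in general shrink at the adaptive rate [Li [11], Baraud [1], Nickl and van de Geer [13]]. One therefore asks for adaptive size everywhere and for coverage on a large subset of the parameter space. The excessive bias restriction (EBR) of Belitser [2] describes such a subset. In its sparse version, an oracle selects a model by penalizing complexity with a multiplier $\tau$, and the squared bias of that model must be at most $t$ times its complexity. The restriction weakens as $t$ increases and as $\tau$ decreases.

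For sparse sequences, Belitser and Nurushev [5] proved coverage of an empirical Bayes ball under the EBR for large $\tau$. For the identity design and nearly black vectors, van der Pas et al. [14] and Castillo and Szabó [7] obtained coverage under a related condition that corresponds to $\tau>2$. Arbitrary designs were treated by Belitser and Ghosal [3], whose Theorem 2 is our starting point. It requires $\tau>\bar\tau$, and their conditions (2.6) and (2.17) force $\bar\tau>130$. The general theory of Belitser and Nurushev [4] adds exponential probability bounds and allows non-Gaussian errors, again for large $\tau$. In all these works the radius is optimal only up to a constant factor.

In this paper we determine both the admissible range of $\tau$ and the optimal constant. The observation is
$$Y=\mathrm X\theta+\sigma\varepsilon,\qquad \varepsilon\sim \mathrm N_n(0,\mathrm I),\tag{1.1}$$
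where $\mathrm X\ne0$ is a fixed $n\times p$ matrix, $\theta\in\mathbb R^p$, and $\sigma$ is known. For every design, every $t\ge0$ and every $\tau>2$, we construct a ball that covers under the EBR and has oracle size at all parameters. At a vector with $s=o(p)$ nonzero coefficients, its squared radius is at most
$$\frac{(t+2)(\tau+2)}{\tau-2}\,\sigma^2s\log\frac{ep}{s},\tag{1.2}$$
up to a factor arbitrarily close to one as $p\to\infty$. There are designs for which no procedure improves this constant. We obtain the exact constant relative to the oracle rate as well. For $\tau\le2$, including the boundary value, oracle size is impossible for some designs even when $t=0$.

Section 2 gives the construction and the results. Section 3 discusses the EBR, related work and the limits of the results. Section 4 contains the proofs.

## 2. Setup and main results

After dividing $Y$ and $\theta$ by $\sigma$, we take $\sigma=1$ throughout.

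### 2.1. Notation and conventions

Let $V$ be the column space of $\mathrm X$, $\nu$ its dimension and $\mathrm H$ the orthogonal projection onto it. Let $\mathcal I$ be the family of nonempty sets $I\subseteq\{1,\dots,p\}$ that index linearly independent columns, and let $\mathrm H_I$ project onto the span of those columns. We write $B(m,R)$ for a closed Euclidean ball and $\ell_0[s]$ for the vectors with at most $s$ nonzero entries.

Put $a(k)=k\log(ep/k)$. On $[1,p]$ this function increases and satisfies $k\le a(k)\le p$. For integer $k$ we have $\binom pk\le e^{a(k)}$. With $a_I=a(|I|)$ and $d_I=d_I(\theta)=\|(\mathrm I-\mathrm H_I)\mathrm X\theta\|$, define
$$r_\tau^2(I,\theta)=d_I^2+\tau a_I,\qquad r_\tau^2(\theta)=\min_{I\in\mathcal I}r_\tau^2(I,\theta).$$
As in [3], a minimizer is a *$\tau$-oracle* and $r(\theta)=r_1(\theta)$ is the *oracle rate*. Note that $\tau\log(ep)\le r_\tau^2(\theta)\le\tau p$.

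**DEFINITION 1.** The EBR class $\Theta_{\rm eb}(t,\tau)$ consists of all $\theta$ for which some $\tau$-oracle $I$ satisfies $d_I^2\le ta_I$.

The treatment of ties is immaterial, because our lower bounds use only parameters at which every $\tau$-oracle satisfies this inequality.

The size of our ball is governed by
$$G_\tau(I,\theta)=\big(d_I+\sqrt{2a_I}\big)^2+\tau a_I,\qquad G_\tau(\theta)=\min_{I\in\mathcal I}G_\tau(I,\theta).$$
The first expression is a quadratic form in $(d_I,\sqrt{a_I})$ with largest eigenvalue
$$\Lambda_\tau=\tfrac12\Big(\tau+3+\sqrt{(\tau+1)^2+8}\Big).$$
Hence
$$G_\tau(\theta)\le\Lambda_\tau r^2(\theta)\ \text{ on }\mathbb R^p,\qquad G_\tau(\theta)\le(\tau+2)a(s)\ \text{ on }\ell_0[s].\tag{2.1}$$

### 2.2. A calibrated empirical Bayes mixture

Fix $\tau>2$ and $\delta>0$ such that $1/\delta$ is an integer not smaller than 8. Set
$$\varrho^2=2\tau p/\delta,\qquad N=\lceil64\varrho^4\rceil,\qquad h=(1-\delta)/N.$$
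We first split the data. Let $\mathsf B$ be a standard Brownian bridge in $V$, independent of $Y$, and put $\mathsf Y(x)=x\mathrm HY+\mathsf B(x)$ for $0\le x\le1$. Then $\mathsf Y(x)-x\mathrm X\theta$ is a standard Brownian motion in $V$. The vectors
$$U=\mathsf Y(\delta)/\delta,\qquad Z_i=\mathsf Y(\delta+ih)-\mathsf Y(\delta+(i-1)h),\quad i=1,\dots,N,$$
are therefore independent, with $U\sim\mathrm N(\mathrm X\theta,\mathrm H/\delta)$ and $Z_i\sim\mathrm N(h\mathrm X\theta,h\mathrm H)$. Let $v_I=\mathrm H_IU$ and $\mathcal B=V\cap B(U,\varrho)$.

A smooth version of the squared $\tau$-oracle rate is
$$\Phi(m)=-\frac1p\log\Big(\frac1{|\mathcal I|}\sum_{I\in\mathcal I}\exp\big\{-p(\|m-\mathrm H_Im\|^2+\tau a_I)\big\}\Big),\qquad m\in V.$$
Let the index $\omega$ take the value $0$ and the values $(I,c)$, where $I\in\mathcal I$ and $c\in\{\delta,2\delta,\dots,1\}$. Each index has a function on $V$ and an initial weight:
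$$
\begin{aligned}
F_0(m)&=\delta\Phi(m),& w_{0,0}&=1,\\
F_{(I,c)}(m)&=-\tfrac c2\|m-v_I\|^2\,\mathbb 1\{\|v_I-U\|\le3\varrho\},& w_{(I,c),0}&=\delta e^{-a_I-|I|}.
\end{aligned}
$$
For $i=1,\dots,N$, define recursively
$$m_i=\arg\max_{m\in\mathcal B}\sum_\omega w_{\omega,i-1}F_\omega(m),\qquad g_{\omega,i}=\nabla F_\omega(m_i),\tag{2.2}$$
$$w_{\omega,i}=w_{\omega,i-1}\exp\big\{\langle g_{\omega,i},Z_i-hm_i\rangle-\tfrac h2\|g_{\omega,i}\|^2\big\}.\tag{2.3}$$
Gradients are taken in $V$. In (2.2) we choose the lexicographically smallest maximizer, which is measurable. Writing $\operatorname{av}$ for $N^{-1}\sum_{i=1}^N$, put
$$\hat\mu=\mathrm E(\operatorname{av}m_i\mid Y),\qquad \hat T=\mathrm E(\operatorname{av}\Phi(m_i)\mid Y).$$
These expectations integrate out the bridge, so $\hat\mu$ and $\hat T$ are nonrandomized statistics. They estimate $\mathrm X\theta$ and $r_\tau^2(\theta)$.

If only the indices $(I,1)$ were present, $m_i$ would be the projection onto $\mathcal B$ of a posterior mean, under an empirical Bayes prior supported on the points $v_I$. The indices with $c<1$ control the distance from $m_i$ to good sparse models. The index $0$ is the calibration step: it controls how far $\hat T$ can fall below $r_\tau^2(\theta)$.

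### 2.3. Estimation of the oracle rate

**THEOREM 1 (Loss and estimated oracle rate).** *Let $\tau>2$ and $\eta>0$, and let $\delta$ be small enough depending on $\eta$. There is $C=C(\tau,\delta)$ such that the following holds for every design and every $\theta$. There are finite random variables $\mathcal L\ge\|\hat\mu-\mathrm X\theta\|^2$ and $\xi\ge0$, with $\mathrm E_\theta e^{\xi/C}\le2$, such that almost surely*

(i) $\mathcal L\le\min_{I\in\mathcal I}\{(1+\eta)r_2^2(I,\theta)+C|I|\}+\xi$,

(ii) $\hat T\le\min_{I\in\mathcal I}\{(1+\eta)G_\tau(I,\theta)+C|I|\}+\xi$,

(iii) $r_\tau^2(\theta)\le(1+\eta)\hat T+\mathcal L+\xi$.

Part (i) is of the kind familiar for progressive mixtures. What matters here is that (ii) and (iii) hold along with it. The triangle inequality would give (iii) only with an additional term $2(\hat T\mathcal L)^{1/2}$, and calibration removes that term.

### 2.4. Uncertainty quantification

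The terms $C|I|$ in Theorem 1 are negligible unless $r^2(\theta)$ is of order $p$. To handle that case we use
$$S=\min_{I\in\mathcal I}\{\|(\mathrm H-\mathrm H_I)Y\|^2+9a_I\}-\nu.$$
For $\epsilon\in(0,1)$, define the radius by
$$\hat R^2=(1+\eta)\frac{t+2}{\tau-2}\,\hat T+K_1(S-10\gamma p)_++K_2\log\frac2\epsilon.\tag{2.4}$$

**THEOREM 2 (Coverage and sharp size).** *Let $\tau>2$, $t\ge0$ and $\eta>0$. There are positive constants $\delta,\gamma,K_1,K_2,K_3$, depending only on $(t,\tau,\eta)$, such that for every design and every $\epsilon\in(0,1)$,*
$$\sup_{\theta\in\Theta_{\rm eb}(t,\tau)}\mathrm P_\theta\big(\mathrm X\theta\notin B(\hat\mu,\hat R)\big)\le\epsilon,\tag{2.5}$$
$$\sup_{\theta\in\mathbb R^p}\mathrm P_\theta\Big(\hat R^2>K_3r^2(\theta)+K_3\log\frac2\epsilon\Big)\le\epsilon,\tag{2.6}$$
$$\sup_{\theta:\,r^2(\theta)\le\gamma p}\mathrm P_\theta\Big(\hat R^2>(1+\eta)^2\frac{t+2}{\tau-2}\,G_\tau(\theta)+K_3\log\frac2\epsilon\Big)\le\epsilon.\tag{2.7}$$

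Since $r^2(\theta)\ge\log(ep)$, relations (2.5) and (2.6) give the coverage and size conclusions of Theorem 2 of [3] for every $\tau>2$. Relation (2.7) and (2.1) give (1.2). The confidence level enters additively, so letting $\epsilon\to0$ with $\log(1/\epsilon)=o(\log p)$ does not change the leading term.

The new range of $\tau$ is also available with the original empirical Bayes center. Let $\hat\theta$ be either posterior mean of [3], and let $\hat\rho$ be the radius in their equation (2.18). Their Theorems 1 and 2 show that $\mathrm E_\theta\|\mathrm X\hat\theta-\mathrm X\theta\|^2\le Cr^2(\theta)$ and that $\hat\rho/r(\theta)$ is bounded in probability, uniformly in $\theta$ and in the design.

**COROLLARY 1 (Empirical Bayes credible ball).** *Let $\tau>2$, $t\ge0$, $M>0$ and $\rho_+=\max\{M\hat\rho,\ \hat R+\|\mathrm X\hat\theta-\hat\mu\|\}$. The ball $B(\mathrm X\hat\theta,\rho_+)$ contains the credible ball $B(\mathrm X\hat\theta,M\hat\rho)$ and has coverage at least $1-\epsilon$ on $\Theta_{\rm eb}(t,\tau)$. Moreover, $\sup_\theta\mathrm P_\theta(\rho_+>Lr(\theta))\le2\epsilon$ for a constant $L$ free of the design.*

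### 2.5. Optimality

Consider a sequence of designs with $p\to\infty$. Call a sequence of confidence balls, possibly randomized, *honest* if its infimal coverage over $\Theta_{\rm eb}(t,\tau)$ has lower limit at least $1-\epsilon$.

**THEOREM 3 (Lower bounds).** *Let $t\ge0$ and $\epsilon\in(0,1)$. In each case below there are $p\times p$ designs and finite sets $\Theta_p\subset\mathbb R^p$ such that the radii $R$ of every honest sequence of balls satisfy*
$$\liminf_{p\to\infty}\max_{\theta\in\Theta_p}\mathrm P_\theta(R^2>\psi_p)\ge1-\epsilon.$$

(i) *Let $\tau>2$, $\eta\in(0,1)$ and $0\le\beta\le\sqrt{2\tau}-\sqrt2$, and let $s\to\infty$ with $\log s=o(\log p)$. Then*
$$\psi_p=(1-\eta)\frac{t+2}{\tau-2}\big\{(\beta+\sqrt2)^2+\tau\big\}a(s).$$
*Every $\theta\in\Theta_p$ has $d_I^2\le\beta^2a(s)$ for some $I\in\mathcal I$ of size $s$. If $\beta=0$, then $\Theta_p\subset\ell_0[s]$.*

(ii) *Let $\tau=2$. Then $\Theta_p\subset\ell_0[1]$ and $\psi_p=\frac13(\log p)^{3/2}(\log\log p)^{-1/2}$.*

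(iii) *Let $0<\tau<2$. Then $\Theta_p\subset\ell_0[1]$ and $\psi_p=p^{(2-\tau)^2/128}$.*

Taking $\beta=0$ shows that the constant in (1.2) cannot be reduced.

To state the result for the oracle rate, fix $\epsilon<1/2$. Call $L$ *attainable* if there is $\gamma>0$ such that every sequence of designs with $p\to\infty$ admits honest balls with
$$\limsup_{p\to\infty}\ \sup_{\theta:\,r^2(\theta)\le\gamma p}\mathrm P_\theta\big(R^2>Lr^2(\theta)\big)\le\epsilon.$$

**COROLLARY 2 (Threshold and exact constant).** *Let $t\ge0$. If $0<\tau\le2$, no finite $L$ is attainable. If $\tau>2$, the infimum of the attainable values is*
$$L^*(t,\tau)=\frac{t+2}{\tau-2}\cdot\frac{\tau+3+\sqrt{(\tau+1)^2+8}}2.$$

## 3. Discussions and extensions

*EBR condition.* If $\tau<\tau'$, a $\tau$-oracle has no smaller complexity and no larger bias than a $\tau'$-oracle. Hence $\Theta_{\rm eb}(t,\tau')\subseteq\Theta_{\rm eb}(t,\tau)$.

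The gain from lowering $\tau$ cannot be had by raising $t$. Take $\mathrm X=\mathrm I$, and let $\theta$ have $k$ nonzero entries equal to $\sqrt{3\log(ep)}$, where $k\to\infty$ and $\log k=o(\log p)$. The support is a 3-oracle, so $\theta\in\Theta_{\rm eb}(0,3)$. For fixed $\tau'>3$ and large $p$, every $\tau'$-oracle is a singleton with $d_I^2/a_I=3(k-1)$. These vectors eventually leave every fixed class to which Theorem 2 of [3] applies.

The proof of (2.5) uses the EBR only through its consequence
$$r_2^2(\theta)\le\frac{t+2}{t+\tau}\,r_\tau^2(\theta).\tag{3.1}$$
Coverage therefore holds at every $\theta$ satisfying (3.1). The proof also gives coverage whenever $r^2(\theta)>44\gamma p$.

*Relation to the literature.* The value 2 is the minimal penalty constant in complete variable selection [Birgé and Massart [6]]. Its sufficiency for coverage of nearly black vectors under the identity design is due to van der Pas et al. [14]; see their Example 4.3. In that model, Castillo and Szabó [7] showed that the constants in the restriction cannot be weakened by unbounded factors. Theorem 3 concerns fixed constants, and it uses designs in which one mean vector has two competing sparse descriptions. To our knowledge, neither the threshold for arbitrary designs nor the constant in Corollary 2 was known.

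Several tools are borrowed. Splitting a Gaussian observation with auxiliary noise is standard [Nemirovski [12]]. Averaging sequential Bayes predictions is the progressive mixture method [Yang and Barron [17], Catoni [8]]. The factor 2 in Theorem 1(i) reflects the known identity between relative entropy and integrated squared error; see Verdú [15]. Choosing a forecast so that a combination of bets cannot gain is the defensive forecasting of Vovk et al. [16], used here in the supermartingale form of Chernov et al. [9]. The statistic $S$ is a residual chi-square statistic of the type in [1, 11]. The lower bound uses a truncated second moment calculation, as in Ingster and Suslina [10]. The new ingredients are the calibration against $\nabla\Phi$, the resulting radius, and the designs that match it.

*Scope.* The constant $L^*$ is optimal among guarantees that hold for all designs. A particular design may allow a smaller radius, and so may a sparsity level polynomial in $p$. We do not claim that the rates in Theorem 3(ii) and (iii) are sharp. Like [3], and unlike [4], we assume Gaussian errors. The variance is known, and the procedure is not computationally efficient.

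## 4. Proofs

Write $\mu=\mathrm X\theta$. In the proofs of Theorems 1 and 2, constants may depend on $t,\tau,\eta,\delta,\gamma$, but never on $n,p,\mathrm X,\theta,I$ or $\epsilon$.

Call a random variable $\xi\ge0$ a *remainder* if $\mathrm Ee^{\xi/C}\le2$ for such a constant $C$. By Markov's inequality,
$$\mathrm P\big(\xi>C\log(2/\epsilon)\big)\le\epsilon.\tag{4.1}$$
By Jensen's inequality, the class of remainders is closed under constant multiples, sums of a bounded number of terms and conditional expectations. It contains the nonnegative constants. It also contains $\log_+A$ whenever $A\ge0$ has mean bounded by a constant. The symbol $\xi$ denotes a remainder that may change from line to line.

Since $\mathrm E\exp\{(\chi_k^2-2k)/4\}=(2/e)^{k/2}\le1$,
$$(\chi_k^2-2k)_+\ \text{ is a remainder, uniformly in }k.\tag{4.2}$$

The first two lemmas prepare the proof of Theorem 1.

**LEMMA 1.** *For all $\vartheta\in\mathbb R^p$ we have $r_\tau^2(\vartheta)\le\Phi(\mathrm X\vartheta)\le r_\tau^2(\vartheta)+1\le\varrho^2$. For all $m,m'\in V$,*
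$$\Phi(m')\le\Phi(m)+\langle\nabla\Phi(m),m'-m\rangle+\|m'-m\|^2,\qquad\|\nabla\Phi(m)\|^2\le4\Phi(m).$$

**PROOF.** The first assertion follows from $|\mathcal I|\le2^p$ and $r_\tau^2\le\tau p$. The function
$$\|m\|^2-\Phi(m)=\frac1p\log\Big(\frac1{|\mathcal I|}\sum_I\exp\{p(\|\mathrm H_Im\|^2-\tau a_I)\}\Big)$$
is convex, and its tangent inequality is the second assertion. Putting $m'=m-\nabla\Phi(m)/2$ and using $\Phi(m')\ge0$ gives the third. □

Let $\mathcal A$ be the event $\{\mu\in\mathcal B\}$, which depends only on $U$.

**LEMMA 2.** *For each fixed $\omega$ there is a remainder $\xi$, with constant free of $\omega$, such that on $\mathcal A$*
$$\operatorname{av}\langle g_{\omega,i},\mu-m_i\rangle\le\frac{1+\delta}2\operatorname{av}\|g_{\omega,i}\|^2+\frac{\log(1/w_{\omega,0})}{1-\delta}+\xi.$$

**PROOF.** Let $\mathcal F_i=\sigma(U,Z_1,\dots,Z_i)$ and $W_i=\sum_\omega w_{\omega,i}$. The vectors $m_i$ and $g_{\omega,i}$ are $\mathcal F_{i-1}$-measurable, and $W_0\le1+\sum_{k\ge1}e^{-k}\le2$.

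Put $x_{\omega,i}=h\langle g_{\omega,i},\mu-m_i\rangle$. On $\mathcal A$, the first-order condition for the maximum over the convex set $\mathcal B$ in (2.2) gives
$$\sum_\omega w_{\omega,i-1}x_{\omega,i}\le0.$$
The definition of $F_\omega$ and Lemma 1 give $\|g_{\omega,i}\|\le4\varrho$. On $\mathcal A$ we also have $\|\mu-m_i\|\le2\varrho$, so $|x_{\omega,i}|\le8\varrho^2/N\le N^{-1/2}$. Using (2.3) and $e^x\le1+x+x^2$ for $|x|\le1$, we obtain on $\mathcal A$
$$\mathrm E(W_i\mid\mathcal F_{i-1})=\sum_\omega w_{\omega,i-1}e^{x_{\omega,i}}\le(1+1/N)W_{i-1}.$$
Hence $\mathrm E(W_N\mathbb 1_{\mathcal A})\le2e$.

Now fix $\omega$, and put $Q=h\sum_i\|g_{\omega,i}\|^2$ and $\mathsf M=\sum_i\langle g_{\omega,i},Z_i-h\mu\rangle$. By (2.3),
$$\sum_ix_{\omega,i}+\mathsf M-Q/2=\log\frac{w_{\omega,N}}{w_{\omega,0}}\le\log W_N+\log\frac1{w_{\omega,0}}.$$
Successive conditioning shows that $\mathcal E=\exp(-\delta\mathsf M-\delta^2Q/2)$ has mean one. Since $-\mathsf M=\delta Q/2+\delta^{-1}\log\mathcal E$, we have on $\mathcal A$
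$$\sum_ix_{\omega,i}\le\frac{1+\delta}2Q+\log\frac1{w_{\omega,0}}+\log_+(W_N\mathbb 1_{\mathcal A})+\delta^{-1}\log_+\mathcal E.$$
The last two terms are remainders. Division by $Nh=1-\delta$ finishes the proof. □

**PROOF OF THEOREM 1.** Put $\mathcal L_0=\operatorname{av}\|m_i-\mu\|^2$, $T_0=\operatorname{av}\Phi(m_i)$ and $\mathcal L=\mathrm E(\mathcal L_0\mid Y)$. Then $\mathcal L$ is finite, and $\mathcal L\ge\|\hat\mu-\mu\|^2$ by Jensen's inequality. The three claims are linear in $(\mathcal L,\hat T,\xi)$. It is therefore enough to prove them for $(\mathcal L_0,T_0)$ and then condition on $Y$. The minimizers in (i) and (ii) are deterministic, so we may work with one fixed $I\in\mathcal I$ at a time.

First consider $\mathcal A^c$. The variable $\chi=\delta\|U-\mu\|^2$ has the $\chi^2_\nu$ distribution. On $\mathcal A^c$ it exceeds $2\tau p>4\nu$, so that $\chi\le2(\chi-2\nu)_+$. By (4.2), $\xi_0=\|U-\mu\|^2\mathbb 1_{\mathcal A^c}$ is a remainder. On $\mathcal A^c$ we have $\mathcal L_0\le4\xi_0$ and $\max\{T_0,r_\tau^2(\theta)\}\le\varrho^2\le\xi_0$. All three claims hold there, and from now on we work on $\mathcal A$.

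Lemma 2 with $\omega=0$, together with the gradient bound of Lemma 1, gives
$$\operatorname{av}\langle\nabla\Phi(m_i),\mu-m_i\rangle\le4\delta T_0+\xi.$$
Apply Lemma 1 with $m=m_i$ and $m'=\mu$, and average over $i$. This yields
$$r_\tau^2(\theta)\le\Phi(\mu)\le(1+4\delta)T_0+\mathcal L_0+\xi,$$
which proves (iii).

Let $b=\|v_I-\mu\|$. By orthogonality and (4.2),
$$b^2=d_I^2+\|\mathrm H_I(U-\mu)\|^2\le d_I^2+2|I|/\delta+\xi.\tag{4.3}$$
If $\|v_I-U\|>3\varrho$, then $b\ge2\varrho$. In that case $\max\{\mathcal L_0,T_0\}\le4\varrho^2\le b^2$, and (i) and (ii) follow from (4.3).

Otherwise $g_{(I,c),i}=c(v_I-m_i)$. Define
$$D^2=\operatorname{av}\|v_I-m_i\|^2,\qquad\Gamma=\operatorname{av}\langle v_I-m_i,\mu-m_i\rangle.$$
Applying Lemma 2 to the $1/\delta$ grid values of $c$ and adding the remainders, we get for all of them
$$2c\Gamma\le(1+\delta)c^2D^2+2\alpha,\qquad\text{where }\alpha=\frac{a_I+|I|}{1-\delta}+\xi.\tag{4.4}$$
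Since $2\Gamma=D^2+\mathcal L_0-b^2$, the choice $c=1$ gives $\mathcal L_0\le b^2+2\alpha+\delta D^2$. As $D^2\le2b^2+2\mathcal L_0$, it follows that
$$(1-2\delta)\mathcal L_0\le(1+2\delta)b^2+2\alpha.$$
With (4.3), this proves (i) for small $\delta$.

For (ii), the Cauchy–Schwarz inequality gives $\Gamma\ge D^2-bD$. Suppose that $D>b$. Put $c_*=1-b/D$, so that $\Gamma\ge c_*D^2$, and choose a grid point with $|c-c_*|\le\delta$. Then (4.4) gives
$$2\alpha\ge D^2\{c_*^2-(c-c_*)^2-\delta c^2\}\ge(D-b)^2-2\delta D^2.$$
Consequently,
$$(1-\sqrt{2\delta})D\le b+\sqrt{2\alpha}\le\frac{d_I+\sqrt{2a_I}}{\sqrt{1-\delta}}+\sqrt{C|I|+\xi},$$
and this bound also holds when $D\le b$. Square it, using $(x+y)^2\le(1+\delta)x^2+(1+1/\delta)y^2$. For small $\delta$, and with a new constant $C$, the result is
$$D^2\le(1+\eta)\big(d_I+\sqrt{2a_I}\big)^2+C|I|+\xi.$$
Finally, $v_I$ lies in the range of $\mathrm H_I$, so Lemma 1 gives $T_0\le D^2+\tau a_I+1$. This proves (ii). □

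For Theorem 2 we also need two-sided bounds on $S$.

**LEMMA 3.** *For every $\gamma\in(0,1)$ there is a remainder $\xi$ such that*
$$\tfrac12r^2(\theta)-\gamma p-\xi\le S\le9r^2(\theta)+\gamma p+\xi.$$

**PROOF.** With $u_I=(\mathrm I-\mathrm H_I)\mu$, we have
$$\|(\mathrm H-\mathrm H_I)Y\|^2-\nu=d_I^2+2\langle u_I,\varepsilon\rangle-\|\mathrm H_I\varepsilon\|^2+(\|\mathrm H\varepsilon\|^2-\nu).$$
The bound $\mathrm E\exp\{x(\chi_\nu^2-\nu)\}\le e^{2\nu x^2}$ holds for $|x|\le1/4$. Taking $x=\pm\gamma/4$ shows that the last bracket is at most $\gamma p+\xi$ in absolute value.

At a 1-oracle $I$, the identity $\mathrm E\exp\{\langle u_I,\varepsilon\rangle-d_I^2/2\}=1$ gives $2\langle u_I,\varepsilon\rangle\le d_I^2+\xi$. This proves the upper bound.

For the lower bound, let
$$A=\sum_{I\in\mathcal I}\exp\big\{-\tfrac12\langle u_I,\varepsilon\rangle-\tfrac18d_I^2+\tfrac14\|\mathrm H_I\varepsilon\|^2-2a_I\big\}.$$
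Because $\langle u_I,\varepsilon\rangle$ and $\mathrm H_I\varepsilon$ are independent,
$$\mathrm EA=\sum_I2^{|I|/2}e^{-2a_I}\le\sum_{k\ge1}(\sqrt2/e)^k<2.$$
Each summand is at most $A$, so for all $I$ simultaneously,
$$2\langle u_I,\varepsilon\rangle-\|\mathrm H_I\varepsilon\|^2\ge-\tfrac12d_I^2-8a_I-4\log_+A.$$
Therefore $S\ge\min_I(d_I^2/2+a_I)-\gamma p-\xi$, which gives the lower bound. □

**PROOF OF THEOREM 2.** Let $q=(t+2)/(t+\tau)<1$, so that $q/(1-q)=(t+2)/(\tau-2)$. Choose $\eta_1\in(0,\eta/2]$ so small that
$$q_1=(1+2\eta_1)q<1,\qquad\frac{(1+\eta_1)q_1}{1-q_1}\le(1+\eta)\frac{t+2}{\tau-2}.\tag{4.5}$$
Take $\delta$ and $C$ from Theorem 1, applied with $\eta_1$. Evaluating parts (i) and (ii) at a 1-oracle gives a constant $C_1$ such that, for every $\theta$,
$$\max\{\mathcal L,\hat T\}\le C_1r^2(\theta)+\xi.\tag{4.6}$$

Choose $\gamma\in(0,1)$ with $\log\{e/(44\Lambda_\tau\gamma)\}\ge C/\eta_1$, and suppose that $r^2(\theta)\le44\gamma p$. Any minimizer $I$ of $r_2^2(I,\theta)$ or of $G_\tau(I,\theta)$ then satisfies
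$$|I|\le a_I\le G_\tau(\theta)\le44\Lambda_\tau\gamma p,$$
and so $C|I|\le\eta_1a_I$. For such $\theta$, Theorem 1 gives
$$\mathcal L\le(1+2\eta_1)r_2^2(\theta)+\xi,\qquad\hat T\le(1+\eta)G_\tau(\theta)+\xi.\tag{4.7}$$

We now prove coverage. Let $\theta\in\Theta_{\rm eb}(t,\tau)$, and let $I$ be a $\tau$-oracle with $d_I^2\le ta_I$. The function $x\mapsto(x+2)/(x+\tau)$ is increasing, so
$$r_2^2(\theta)\le d_I^2+2a_I\le q(d_I^2+\tau a_I)=qr_\tau^2(\theta).$$
This is (3.1). If $r^2(\theta)\le44\gamma p$, then (4.7) and Theorem 1(iii) yield
$$\mathcal L\le q_1r_\tau^2(\theta)+\xi\le q_1\{(1+\eta_1)\hat T+\mathcal L\}+\xi.$$
Solving for $\mathcal L$ and using (4.5), we find
$$\mathcal L\le(1+\eta)\frac{t+2}{\tau-2}\hat T+\xi.$$
If instead $r^2(\theta)>44\gamma p$, Lemma 3 gives $S-10\gamma p\ge r^2(\theta)/4-\xi$. By (4.6), $\mathcal L\le4C_1(S-10\gamma p)_++\xi$.

Set $K_1=4C_1$. In both cases $\|\hat\mu-\mu\|^2$ is at most the first two terms of (2.4) plus a remainder. By (4.1), a sufficiently large $K_2$ gives (2.5).

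It remains to bound the size. For every $\theta$, Lemma 3 gives $(S-10\gamma p)_+\le9r^2(\theta)+\xi$. Together with (4.6) and (4.1), this proves (2.6) for large $K_3$. If $r^2(\theta)\le\gamma p$, Lemma 3 gives $(S-10\gamma p)_+\le\xi$. Then (2.7) follows from (4.7) and (4.1). □

**PROOF OF COROLLARY 1.** The ball contains both $B(\mathrm X\hat\theta,M\hat\rho)$ and $B(\hat\mu,\hat R)$, which gives the first two claims. Also,
$$\rho_+\le M\hat\rho+\hat R+\|\mathrm X\hat\theta-\mu\|+\|\hat\mu-\mu\|.$$
The term $\hat R$ is bounded by (2.6). After division by $r(\theta)\ge1$, the other three terms are uniformly bounded in probability, by the results quoted from [3] and by (4.6). □

All three lower bounds come from one finite-sample construction.

**LEMMA 4.** *Let $\tau>0$, $t\ge0$ and $\zeta\in(0,1)$. Let $s,k\ge1$ and $k'\ge0$ be integers with $sk\le p/2$. Put*
$$J=s+k+k',\qquad M=\lfloor p/(2J)\rfloor,\qquad\ell=\log(ep/k),\qquad\Delta=M^{-\zeta^2/4}.$$
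*Suppose that $M\ge2$ and that the numbers $0<\lambda\le D$ satisfy*
$$\lambda^2\le\min\{\tau\ell,\,2(1-\zeta)\log M\},\qquad D^2\le\min\{2\tau\ell,\,M\},\qquad k'\lambda^2\le tk\ell,\tag{4.8}$$
$$k(\tau\ell-\lambda^2)<s(D^2+\tau\ell-2).\tag{4.9}$$
*Then there are a $p\times p$ design and a finite set $\Theta_0\subset\mathbb R^p$ with the following properties.*

(a) *Each $\theta\in\Theta_0$ has $d_I^2\le s(D-\lambda)^2$ for some $I\in\mathcal I$ of size $s$. If $D=\lambda$, then $\Theta_0\subset\ell_0[s]$.*

(b) *If a ball of radius $R$ has coverage at least $1-\epsilon$ on $\Theta_{\rm eb}(t,\tau)$, then for every $\eta\in(0,1)$,*
$$\max_{\theta\in\Theta_0}\mathrm P_\theta\big(R^2>(1-\eta)(k+k')\lambda^2\big)\ge1-\epsilon-\sqrt{\Delta/\eta}-2J\Delta.$$

**PROOF.** *The design.* Since $sk+JM\le p$, there is an orthonormal system in $\mathbb R^p$ consisting of vectors $u_{ij}$ ($i\le s$, $j\le k$) and $e_{g,l}$ ($g\le J$, $l\le M$). Put $\bar e_g=M^{-1}\sum_le_{g,l}$ and $A=(D^4+D^2+\tau\ell)^{1/2}$. The design has $J$ groups of $M$ columns:
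$$
\begin{aligned}
X_{i,l}&=A\textstyle\sum_ju_{ij}+\lambda\bar e_i+D(e_{i,l}-\bar e_i),&&1\le i\le s,\\
X_{s+j,l}&=A\textstyle\sum_iu_{ij}+\lambda e_{s+j,l},&&1\le j\le k,\\
X_{g,l}&=\lambda e_{g,l},&&s+k<g\le J.
\end{aligned}
$$
The remaining columns are zero. Let $\mu_*=A\sum_{i,j}u_{ij}$. For labels $l_1,\dots,l_J\in\{1,\dots,M\}$, consider
$$\mu^0=\mu_*+\lambda\sum_{g\le s}e_{g,l_g},\qquad\mu^1=\mu_*+\lambda\sum_{g>s}e_{g,l_g}.$$
Both vectors lie in the column space, because
$$\mu^0=\sum_{i\le s}\Big\{\frac\lambda DX_{i,l_i}+\Big(1-\frac\lambda D\Big)\frac1M\sum_lX_{i,l}\Big\},\qquad\mu^1=\sum_{g>s}X_{g,l_g}.$$
Let $\Theta_0$ and $\Theta_1$ collect the coefficient vectors in these two representations as the labels vary. The columns $X_{i,l_i}$, $i\le s$, are orthogonal, and
$$\sum_{i\le s}X_{i,l_i}-\mu^0=(D-\lambda)\sum_{i\le s}(e_{i,l_i}-\bar e_i).$$
This proves (a).

*The set $\Theta_1$ satisfies the EBR.* Fix $\theta\in\Theta_1$, with $\mathrm X\theta=\mu^1$. The set $I_1=\{(s+j,l_{s+j}):j\le k\}$ belongs to $\mathcal I$, and
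$$r_\tau^2(I_1,\theta)=k'\lambda^2+\tau k\ell.\tag{4.10}$$
Let $I\in\mathcal I$ have $|I|<k$, and let $q_g$ be the number of its columns in group $g$. Then $a_I\ge\ell\sum_gq_g$, and $q_{s+j_0}=0$ for some $j_0\le k$. Write $\mathrm H_I\mu^1=\mathrm X\vartheta$ with $\vartheta$ supported on $I$.

We bound $r_\tau^2(I,\theta)$ from below, one group at a time. Charge to group $g$ the penalty $\tau\ell q_g$ and the squared coordinates of $\mu^1-\mathrm X\vartheta$ along $e_{g,1},\dots,e_{g,M}$. To a group $i\le s$, also charge the squared coordinate along $u_{ij_0}$. The charges sum to at most $r_\tau^2(I,\theta)$.

A group $g>s$ is charged $\lambda^2$ if $q_g=0$, and at least $\tau\ell\ge\lambda^2$ otherwise. A group $i\le s$ with $q_i=0$ is charged $A^2\ge D^2+\tau\ell$.

For $i\le s$ with $q_i\ge1$, put $x=\sum_l\vartheta_{i,l}$ and $z=D^2(1/q_i-1/M)\in[0,D^2]$. The squared residual along $u_{ij_0}$ is $A^2(1-x)^2$. Along the vectors $e_{i,l}$ it is
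$$\lambda^2x^2/M+D^2\Big(\sum_l\vartheta_{i,l}^2-x^2/M\Big)\ge zx^2,$$
by the Cauchy–Schwarz inequality. Since $A^2\ge D^4$ and $D^2\le M$,
$$A^2(1-x)^2+zx^2\ge\frac{A^2z}{A^2+z}\ge z-1\ge\frac{D^2}{q_i}-2.$$
The condition $D^2\le2\tau\ell$ implies $D^2/q_i+\tau\ell q_i\ge D^2+\tau\ell$ for every integer $q_i\ge1$. Thus every group $i\le s$ is charged at least $D^2+\tau\ell-2$.

Adding the charges and using (4.9) and (4.10), we obtain
$$r_\tau^2(I,\theta)\ge s(D^2+\tau\ell-2)+(k+k')\lambda^2>r_\tau^2(I_1,\theta).$$
Every $\tau$-oracle $I$ therefore has $|I|\ge k$, so $a_I\ge k\ell$. Comparison with (4.10) gives $d_I^2\le k'\lambda^2\le ta_I$. Hence $\Theta_1\subset\Theta_{\rm eb}(t,\tau)$.

*The two mixtures are close.* Give the labels independent uniform priors. Let $\bar{\mathrm P}_0$ and $\bar{\mathrm P}_1$ be the resulting laws of $Y$ with means $\mu^0$ and $\mu^1$. Under $\mathrm P_*=\mathrm N(\mu_*,\mathrm I)$, the variables
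$$f_{g,l}=\exp(\lambda\langle e_{g,l},Y\rangle-\lambda^2/2)$$
are independent copies of a variable $f$ with mean one. With $\bar f_g=M^{-1}\sum_lf_{g,l}$, the two mixtures have $\mathrm P_*$-densities $\prod_{g\le s}\bar f_g$ and $\prod_{g>s}\bar f_g$.

Let $\kappa=1+\zeta/2$. Then $\mathrm E_*f^\kappa=e^{\kappa(\kappa-1)\lambda^2/2}$. By (4.8) and $1/\kappa\ge1-\zeta/2$,
$$M^{-1}(M\mathrm E_*f^\kappa)^{1/\kappa}\le M^{-(\kappa-1)(1/\kappa-1+\zeta)}\le\Delta.$$
It follows that
$$\mathrm E_*f^\kappa\le(M\Delta)^\kappa/M,\qquad\mathrm E_*\max_lf_{g,l}\le M\Delta.\tag{4.11}$$
Truncating at $M\Delta$ and using (4.11), we get
$$\mathrm E_*|\bar f_g-1|\le2\,\mathrm E_*\big(f\mathbb 1\{f>M\Delta\}\big)+\Big[M^{-1}\mathrm E_*\big(f^2\mathbb 1\{f\le M\Delta\}\big)\Big]^{1/2}\le3\Delta.$$
Total variation is subadditive over independent factors, so
$$\|\bar{\mathrm P}_0-\bar{\mathrm P}_1\|_{\rm TV}\le\tfrac32J\Delta.\tag{4.12}$$

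*Small balls rarely cover under the second mixture.* Put $K=k+k'$ and $y=\mu^1-\mu_*$. This random vector has squared norm $K\lambda^2$ and nonnegative coordinates in the system $(e_{g,l})$. For $g>s$, the posterior probability of $l_g=l$ is $\pi_{g,l}=f_{g,l}/(M\bar f_g)$. By (4.11),
$$\bar{\mathrm E}_1\|\mathrm E(y\mid Y)\|^2=\lambda^2\sum_{g>s}\bar{\mathrm E}_1\sum_l\pi_{g,l}^2\le\frac{\lambda^2}M\sum_{g>s}\mathrm E_*\max_lf_{g,l}\le K\lambda^2\Delta.\tag{4.13}$$

Condition on $Y$ and on any auxiliary randomization. Let $w$ be the posterior probability that the ball contains $\mu^1$. Suppose that $w>0$ and $R^2\le(1-\eta)K\lambda^2$, and let $\bar y$ be the posterior mean of $y$ given coverage. A distribution supported in a ball of radius $R$ has total variance at most $R^2$, so $\|\bar y\|^2\ge\eta K\lambda^2$. Coordinatewise, $\mathrm E(y\mid Y)\ge w\bar y\ge0$. Therefore
$$w^2\eta K\lambda^2\le\|\mathrm E(y\mid Y)\|^2.$$
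By (4.13) and the Cauchy–Schwarz inequality, the joint probability of coverage and $R^2\le(1-\eta)K\lambda^2$ is at most $\sqrt{\Delta/\eta}$.

Since $\Theta_1\subset\Theta_{\rm eb}(t,\tau)$, coverage has probability at least $1-\epsilon$. Thus
$$\bar{\mathrm P}_1\big(R^2>(1-\eta)K\lambda^2\big)\ge1-\epsilon-\sqrt{\Delta/\eta}.$$
Relation (4.12) transfers this bound to $\bar{\mathrm P}_0$, which is an average over $\Theta_0$. This proves (b). □

**PROOF OF THEOREM 3.** We apply Lemma 4 for all large $p$, with $\Theta_p=\Theta_0$ and with $\epsilon+o(1)$ in place of $\epsilon$. In each case below, $sk=o(p)$, $D^2=O(\log p)=o(M)$ and $0\le\ell-\log M=O(1)$.

(i) Fix a small $\zeta>0$, and put
$$x_\zeta=\frac{(\beta+\sqrt{2-2\zeta})^2+\tau}{\tau-2+2\zeta},\qquad k=\lfloor(1-\zeta)x_\zeta s\rfloor,\qquad k'=\lfloor tk/2\rfloor,$$
$$\lambda^2=2(1-\zeta)\log M,\qquad D=\lambda+\beta\sqrt\ell.$$
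Since $x_0>1$, we have $k\ge s$ when $\zeta$ is small. Hence $s(D-\lambda)^2=\beta^2s\ell\le\beta^2a(s)$.

The bounds $\lambda^2\le2\ell$ and $\beta+\sqrt2\le\sqrt{2\tau}$ give (4.8). The ratio of the left side of (4.9) to its right side tends to $1-\zeta$, so (4.9) holds eventually. As $J=p^{o(1)}$, we have $J\Delta\to0$. Finally,
$$(k+k')\lambda^2\sim(1-\zeta)^2(t+2)x_\zeta\,a(s).$$
The claim follows from Lemma 4(b), applied with $\eta/2$, once $\zeta$ is small enough.

(ii) Take $s=1$, $k'=0$ and
$$\zeta=2\sqrt{\frac{\log\log p}{\log p}},\qquad k=\lfloor1/\zeta\rfloor,\qquad D^2=\lambda^2=2(1-\zeta)\log M.$$
Then (4.8) holds. The left side of (4.9) is at most $2\ell+O(k)=(2+o(1))\ell$, and the right side is $(4+o(1))\ell$. Moreover $\Delta=(\log p)^{-1+o(1)}$ and $J=O(\sqrt{\log p})$, so $J\Delta\to0$. Apply Lemma 4(b) with $\eta=1/2$, and note that $k\lambda^2/2\sim\frac32\psi_p$.

(iii) Take $s=1$, $k'=0$ and
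$$\zeta=(2-\tau)/4,\qquad c=\zeta^2/8,\qquad k=\lfloor p^c\rfloor,\qquad D^2=\lambda^2=\tau\ell.$$
Since $2(1-\zeta)>\tau$, condition (4.8) holds eventually. So does (4.9), whose left side is zero. Also $J\Delta=O(p^{c-2c(1-c)})\to0$. Apply Lemma 4(b) with $\eta=1/2$, and note that $k\lambda^2/2>p^c=\psi_p$ for large $p$. □

**PROOF OF COROLLARY 2.** On $\ell_0[1]$ we have $r^2(\theta)=\log(ep)$. Since $1-\epsilon>\epsilon$, parts (ii) and (iii) of Theorem 3 exclude every finite $L$ when $\tau\le2$.

Let $\tau>2$. Relations (2.5), (2.7) and (2.1), together with $r^2(\theta)\ge\log(ep)\to\infty$, show that every $L>L^*(t,\tau)$ is attainable.

For the converse, put $\beta=\sqrt2/(\Lambda_\tau-1)$. Then $(\beta,1)$ is a leading eigenvector of the quadratic form defining $G_\tau$, so
$$(\beta+\sqrt2)^2+\tau=\Lambda_\tau(1+\beta^2).$$
As $\Lambda_\tau>\tau+2>4$, we have $\beta<\sqrt2/3<\sqrt{2\tau}-\sqrt2$, and Theorem 3(i) applies. On its set $\Theta_p$,
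$$r^2(\theta)\le(1+\beta^2)a(s)=o(p),\qquad\psi_p\ge(1-\eta)L^*(t,\tau)\,r^2(\theta).$$
Since $\eta$ is arbitrary, no $L<L^*(t,\tau)$ is attainable. □
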